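# A Sharp Comparison of Log-partition Bounds for Log-supermodular Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two tractable upper bounds on the log-partition function $A(f)$ of a log-supermodular model: the L-Field bound and the logistic perturb-and-MAP bound. Shpakova and Bach showed that $A(f)\le A_{\rm Logistic}(f)\le A_{\rm L\text{-}field}(f)$. We prove that
$$A_{\rm Logistic}(f)\le \tfrac12A(f)+\tfrac12A_{\rm L\text{-}field}(f)$$
for every submodular $f$, and that the constant $1/2$ is optimal in every dimension $D\ge2$. Logistic perturbations thus always remove at least half of the error of L-Field, whatever the order and strength of the interactions. As a consequence, the two upper bounds together give a lower bound on $A(f)$, and hence a computable certificate for the error of perturb-and-MAP.

## 1 Introduction

Log-supermodular models attach probabilities to the submodular energies used in tasks such as image segmentation. Their modes can be found in polynomial time, but computing their normalizing constant is #P-hard. Inference and learning therefore rely on bounds that only need submodular minimization.

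Two such bounds are L-Field [4, 5] and the perturb-and-MAP bound of Hazan and Jaakkola [7]. Shpakova and Bach [11, Proposition 1] proved that the second is never worse than the first. Their result does not say how much is gained, or how much error remains.

Other work gives further perturbation bounds from above and below [2, 8], and the Bethe lower bound for models with log-supermodular factors [10]. Recently, Liu and Yin [9] approximated the partition function itself in time $\exp(\widetilde O(D^{1/3}))$, for polynomial-size weights and fixed accuracy. That algorithm is more accurate than either bound, at a superpolynomial cost. To our knowledge, the ordering of [11], which is also the one quoted in [9], has remained the best comparison of the two bounds. We make the following contributions:

- In Section 3.2, we state the optimal comparison: the error of the logistic bound is at most half that of L-Field. We show that the factor cannot be reduced, even for graph cuts.
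- In Section 3.3, we derive a lower bound on the log-partition function. We also obtain a factor-two estimate of $-\log\mathbb E\,e^{-F}$, for any nonnegative submodular $F$ and any product measure.
- In Section 4, we prove the comparison by eliminating one variable at a time. Each step reduces to an inequality between one-dimensional integrals, which is proved in Section 5.

## 2 Submodular functions and log-supermodular models

This section fixes notation and recalls the standard facts that we use; see [1] for background.

### 2.1 Submodular functions

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. A function $f:\{0,1\}^D\to\mathbb R$ is submodular if $f(y\vee y')+f(y\wedge y')\le f(y)+f(y')$ for all $y,y'$. This property is preserved by adding a linear function, by minimizing over a variable, and by the reflection $y\mapsto\mathbf 1-y$.

When $f(0)=0$, the base polytope $B(f)$ consists of the vectors $s$ with $s^\top y\le f(y)$ for all $y$, and equality at $y=\mathbf 1$. The perturbed MAP value is
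$$M_f(z)=\max_{y\in\{0,1\}^D}\ z^\top y-f(y).$$
It is supermodular on $\mathbb R^D$. Indeed, if $y,y'$ are optimal for $z,z'$, it suffices to try $y\vee y'$ at $z\vee z'$ and $y\wedge y'$ at $z\wedge z'$.

### 2.2 Log-supermodular distributions

A positive weight $W=e^{-f}$ is log-supermodular if $f$ is submodular. It defines the distribution $p(y)=e^{-f(y)-A(f)}$, where $A(f)=\log\sum_ye^{-f(y)}$. The FKG inequality [6] states that two nondecreasing functions have nonnegative covariance under any such distribution.

## 3 Upper bounds on the log-partition function

### 3.1 The L-Field and logistic bounds

Let $z$ have independent logistic coordinates, with distribution function $\sigma(t)=(1+e^{-t})^{-1}$. Set
$$L(s)=\sum_d\log(1+e^{-s_d})=\mathbb E\sum_d(z_d-s_d)_+.$$
The two bounds are
$$A_{\rm L\text{-}field}(f)=\min_{s\in B(f)}L(s),\qquad A_{\rm Logistic}(f)=\mathbb E\,M_f(z).$$
The inequality $A(f)\le A_{\rm Logistic}(f)$ holds for every $f$ [7].

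### 3.2 Comparison of bounds

**Theorem 1.** *Let $f$ be submodular, and let $s^\top y\le f(y)$ for all $y$. Then $2A_{\rm Logistic}(f)\le A(f)+L(s)$. In particular, if $f(0)=0$,*
$$0\ \le\ A_{\rm Logistic}(f)-A(f)\ \le\ \tfrac12\big[A_{\rm L\text{-}field}(f)-A(f)\big].\tag{1}$$
*For every $D\ge2$, the constant $1/2$ is the smallest possible, even for graph cuts with unary terms.*

The inequality is proved in Sections 4 and 5.

*Proof of optimality.* Variables on which $f$ does not depend leave both errors unchanged, so take $D=2$. For $h,J>0$, let
$$f(y)=Jy_1(1-y_2)+h(y_1-y_2),$$
which is a cut function plus a linear term. Its base polytope is $\{(t,-t):h\le t\le h+J\}$, and $L$ is minimized at $t=h$. Put $\varepsilon=\sigma(-h)$. As $J\to\infty$,
$$A_{\rm L\text{-}field}-A\to-\log(1-\varepsilon^2),$$
$$A_{\rm L\text{-}field}-A_{\rm Logistic}\to\mathbb E\min\{(z_1-h)_+,(-h-z_2)_+\}=-\log(1-\varepsilon)-\varepsilon .$$
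The ratio of the second limit to the first tends to $1/2$ as $\varepsilon\to0$. ∎

**Equality.** By (1), the two upper bounds coincide only if L-Field is exact. They therefore coincide if and only if $f$ is modular.

**Role of submodularity.** For general $f$, no constant below $1$ is possible. Take $s=0$, and let $f$ equal $0$ on vectors of even parity and $J\to\infty$ on the others. Then $L(s)-A=\log2$, whereas $L(s)-A_{\rm Logistic}=\frac12\mathbb E\min_d|z_d|\le1/D$.

### 3.3 From upper bounds to lower bounds

Rearranging (1) gives
$$2A_{\rm Logistic}(f)-A_{\rm L\text{-}field}(f)\ \le\ A(f)\ \le\ A_{\rm Logistic}(f).$$
The observable gap between the two upper bounds thus certifies the error of the better one. It also bounds the error of the surrogate log-likelihood maximized in [11].

**Corollary 2.** *Let $F\ge0$ be submodular and let $q(y)\propto e^{-s^\top y}$ be any product distribution with full support. With $x_d=1_{z_d>s_d}$, set*
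$$\Delta=\mathbb E\min_y\Big\{F(y)+\sum_{d:\,y_d\ne x_d}|z_d-s_d|\Big\}.$$
*Then $\Delta\le-\log\mathbb E_q\,e^{-F}\le2\Delta$.*

*Proof.* For $f(y)=F(y)+s^\top y$, we have $\Delta=L(s)-A_{\rm Logistic}(f)$ and $-\log\mathbb E_qe^{-F}=L(s)-A(f)$. Apply Theorem 1. ∎

Unlike concentration inequalities for submodular functions [12], this estimate is two-sided and needs no bound on the increments of $F$.

**Complexity.** Each sample of $M_f(z)$ costs one submodular minimization. Its variance is at most $3.3D$ by the Efron–Stein inequality. The lower bound thus costs no more than the two upper bounds already do.

## 4 Proof by variable elimination

We replace the sum over each variable by a perturbed maximum. Each replacement increases the expected log-partition function, and we pay for the increase with a potential. The potential averages an upper and a lower process, an idea borrowed from the analysis of the double greedy algorithm [3].

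### 4.1 A potential function

Fix any $s\in\mathbb R^D$ and $k\in\{2,3\}$, and put $\kappa=k-1$. From independent logistic vectors $z^1,\dots,z^k$, form
$$z^+=s\vee z^1\vee\dots\vee z^k,\qquad z^-=s\wedge z^1\wedge\dots\wedge z^k.$$
Define $R_f(z)=\sum_d(z_d-s_d)_+-M_f(z)$ and
$$\Gamma_k(f)=\tfrac1k\,\mathbb ER_f(z^+)+\tfrac1k\,\mathbb ER_f(z^-)+\big(1-\tfrac2k\big)R_f(s).$$

**Proposition 3.** *For every submodular $f$ and every $s$,*
$$2A_{\rm Logistic}(f)\le A(f)+L(s)-\Gamma_k(f)\tag{2}$$
*holds with $k=3$. If $\|s\|_\infty\le\log3$, it also holds with $k=2$.*

If $s^\top y\le f(y)$ for all $y$, then $R_f\ge0$, so $\Gamma_3(f)\ge0$. Theorem 1 therefore follows from Proposition 3.

**Lemma 4.** $\Gamma_3(f)\le\Gamma_2(f)$.

*Proof.* The function $R_f$ is submodular, and nondecreasing on $\{z\ge s\}$. For $x\ge s$ and any $v,v'$, this gives
$$R_f(x\vee v\vee v')-R_f(x\vee v)\le R_f(x\vee v')-R_f(x).$$
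Hence $j\mapsto\mathbb ER_f(s\vee z^1\vee\dots\vee z^j)$ is concave, and $[\mathbb ER_f(z^+)-R_f(s)]/k$ is nonincreasing in $k$. The same holds for $z^-$ by reflection. ∎

### 4.2 Comparing maxima with sums

**Lemma 5.** *Let $W$ be log-supermodular and let $\phi\ge0$ be nonincreasing. Then*
$$\mathbb E\left(\frac{\max_ye^{y^\top z^+}W(y)\phi(y)}{\max_ye^{y^\top z^+}W(y)}\right)^{\kappa}\le\left(\frac{\sum_yW(y)\phi(y)}{\sum_yW(y)}\right)^\kappa.$$

*Proof.* We use induction on the dimension, the case of dimension zero being an equality. For $i\in\{0,1\}$, let $W^i,\phi^i$ be the restrictions to last coordinate $i$. Put $Z_i=\sum W^i$ and $\rho_i=\sum W^i\phi^i/Z_i$. The ratio $W^1/W^0$ is nondecreasing and $\phi^1\le\phi^0$, so FKG gives $\rho_1\le\rho_0$.

Condition on the last coordinate $t$ of $z^+$, and set
$$W_t=\max(W^0,e^tW^1),\qquad\phi_t=\max\{\phi^0\min(1,e^{-t}W^0/W^1),\ \phi^1\}.$$
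Then $W_t$ is log-supermodular, $\phi_t$ is nonincreasing, and $W_t\phi_t=\max(W^0\phi^0,e^tW^1\phi^1)$. By induction, the conditional expectation is at most $(\sum W_t\phi_t/\sum W_t)^\kappa$.

Next, $W_t\phi_t\le W^0\phi^0+W^1(e^t-W^0/W^1)_+\,\phi^1$. Applying FKG under $W^1$ to the last term gives $\sum W_t\phi_t\le\rho_0Z_0+\rho_1(\sum W_t-Z_0)$. With $K=Z_0/Z_1$, it follows that
$$\frac{\sum W_t\phi_t}{\sum W_t}\le\rho_1+(\rho_0-\rho_1)\lambda,\qquad\lambda=\min(1,Ke^{-t}).$$
The distribution function of $t$ is at most $\sigma^k$, so
$$\mathbb E\lambda^\kappa\le\int_0^1\kappa v^{\kappa-1}\Big(\frac K{K+v}\Big)^{\kappa+1}dv=\Big(\frac K{K+1}\Big)^\kappa.$$
Minkowski's inequality concludes, since $\rho_1+(\rho_0-\rho_1)\frac K{K+1}=\sum W\phi/\sum W$. ∎

### 4.3 Eliminating one variable

In this subsection $y,z,z^\pm,s'$ denote the first $D-1$ coordinates of the corresponding vectors, and $\zeta$ is an independent logistic variable. Let
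$$f_t(y)=\min\{f(y,0),\,f(y,1)-t\},$$
which is submodular. Define
$$\mathrm{Loss}=\mathbb EA(f_\zeta)-A(f),\qquad\mathrm{Gain}=\log(1+e^{-s_D})+\mathbb E\Gamma_k(f_\zeta)-\Gamma_k(f).$$
Since $A_{\rm Logistic}(f)=\mathbb EA_{\rm Logistic}(f_\zeta)$, inequality (2) passes from the functions $f_t$ to $f$ whenever $\mathrm{Gain}\ge\mathrm{Loss}$.

**The profile of the last variable.** Write $\bar v=1-v$ for any quantity $v$. Let $W^i=e^{-f(\cdot,i)}$, $Z_i=\sum W^i$, $W_t=e^{-f_t}$ and $Z(t)=\sum W_t$. We use the following functions of $t$, with a dot for $d/dt$:
$$u=\sigma(t),\qquad\pi=\dot Z/Z,\qquad a=1-Z_0/Z,\qquad b=1-e^tZ_1/Z.$$
The function $\pi$ is nondecreasing, because $\log Z$ is convex. Directly from the definitions, almost everywhere,
$$0\le a\le\pi\le\bar b\le1,\qquad\dot u=u\bar u,\qquad\dot a=\bar a\pi,\qquad\dot b=-\bar b\bar\pi.$$
Moreover, $a=\pi=0$ near $-\infty$ and $b=\bar\pi=0$ near $+\infty$. Reflection acts by $(t,u,a,b,\pi)\mapsto(-t,\bar u,b,a,\bar\pi)$.

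**The exact gain.** We have $M_f(z,t)=M_{f(\cdot,0)}(z)+(t-\theta(z))_+$, where $\theta=M_{f(\cdot,0)}-M_{f(\cdot,1)}$. The threshold $\theta$ is nonincreasing, by supermodularity of $M_f$. Put
$$c=\theta(s'),\qquad\pi^\pm(t)=\mathbb P(\theta(z^\pm)\le t).$$
Then $\pi^+=1$ for $t>c$, and $\pi^-=0$ for $t<c$.

Because $R_{f_t}(z)=R_f(z,t)-(t-s_D)_+$, the gain is the combination, with weights $\frac1k,\frac1k,1-\frac2k$, of
$$\mathbb E[R_f(z^+,\zeta)-R_f(z^+,z_D^+)],\quad\mathbb E[R_f(z^-,\zeta)-R_f(z^-,z_D^-)],\quad\mathbb E[R_f(s',\zeta)-R_f(s',s_D)].$$
Each term is the integral of $\mathbb E\,\partial_tR_f$ against a difference of distribution functions. Here $\partial_tR_f(z,t)=1_{t>s_D}-1_{t>\theta(z)}$. The distribution functions of $z_D^+$ and $z_D^-$ are $u^k1_{t\ge s_D}$ and $1-\bar u^k1_{t<s_D}$. The gain is therefore the integral over $t$ of the following density.

| Range | Density |
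|---|---|
| $t<\min(s_D,c)$ | $u\pi^+/k$ |
| $s_D<t<c$ | $[\kappa\bar u-(u-u^k)\bar\pi^+]/k$ |
| $c<t<s_D$ | $[\kappa u-(\bar u-\bar u^k)\pi^-]/k$ |
| $t>\max(s_D,c)$ | $\bar u\bar\pi^-/k$ |

**A lower bound on the gain.** Apply Lemma 5 to $W_t$ with $\phi=1\{e^tW^1\le W^0\}$. The ratio of maxima equals $1$ when $\theta(z^+)>t$, so almost everywhere
$$\bar\pi^+\le\bar\pi^\kappa.\tag{3}$$

With $\phi=W^0/W_t$ instead, Lemma 5 gives $\mathbb Ee^{-\kappa(t-\theta(z^+))_+}\le\bar a^\kappa$. Since $\frac d{dt}[e^{\kappa t}(1-\bar a^\kappa)]=\kappa e^{\kappa t}(1-\bar a^\kappa\bar\pi)$, this says that
$$\int_{-\infty}^\tau e^{\kappa t}\pi^+\,dt\ \ge\ \int_{-\infty}^\tau e^{\kappa t}(1-\bar a^\kappa\bar\pi)\,dt\qquad\text{for all }\tau.$$
Taking nonnegative mixtures over $\tau$, we get
$$\int\omega\,\pi^+\,dt\ \ge\ \int\omega\,(1-\bar a^\kappa\bar\pi)\,dt\tag{4}$$
whenever $\omega\ge0$ vanishes near $+\infty$ and $e^{-\kappa t}\omega$ is nonincreasing.

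For $k=2$, apply (4) with $\omega=u$ on the first range of the table and $\omega=u\bar u$ on the second. For $k=3$, apply (4) on the first range and (3) on the second. The last two ranges follow by reflection. We obtain $\mathrm{Gain}\ge\int g$, where $g$ equals $g_L,g_I,g_I^*,g_R$ on the four ranges, in order. Here
$$g_L=\frac uk(1-\bar a^\kappa\bar\pi),\qquad g_I=\begin{cases}\frac{\bar u}2(1-u\bar a\bar\pi),&k=2,\\[2pt] \frac{\bar u}3\big(2-u(1+u)\bar\pi^2\big),&k=3,\end{cases}$$
and $g_R,g_I^*$ are the reflections of $g_L,g_I$.

**Lemma 6.** *For every real $c$, we have $\int g\ge\mathrm{Loss}$ if $k=3$ and $|s_D|\ge\log3$, or if $k=2$ and $|s_D|\le\log3$.*

*Proof of Proposition 3.* We use induction on $D$. For $D=0$, both sides of (2) equal $-2f$. If some $|s_d|>\log3$, eliminate that variable with $k=3$. Otherwise, eliminate any variable with $k=2$. This proves (2) for $k=2$, and Lemma 4 then gives it for $k=3$. ∎

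## 5 The one-dimensional inequality

This section proves Lemma 6. All decimal bounds are rounded in the safe direction.

### 5.1 Splitting the loss

Put $\alpha=ua$, $\beta=\bar ub$ and $w=\alpha+\beta$. Note that $1-w=u\bar a+\bar u\bar b=u(Z_0+Z_1)/Z$. For any $\tau$, integration by parts in $\mathbb E\log Z(\zeta)$ gives
$$\mathrm{Loss}=-\log(1-w(\tau))-\int_{-\infty}^\tau u\pi-\int_\tau^\infty\bar u\bar\pi.$$
Define
$$\ell_L=\frac{u\bar ua\bar\pi}{1-\alpha},\qquad\ell_R=\frac{u\bar ub\pi}{1-\beta},\qquad C=\log\Big(1+\frac{\alpha\beta}{1-w}\Big).$$
Since $-\frac d{dt}\log(1-\alpha)=u\pi+\ell_L$, and symmetrically for $\beta$,
$$\mathrm{Loss}=\int_{-\infty}^\tau\ell_L+\int_\tau^\infty\ell_R+C(\tau).$$
It therefore suffices to find one $\tau$ at which
$$S_L+S_R\ge C,\qquad\text{where}\quad S_L(\tau)=\int_{-\infty}^\tau(g-\ell_L),\quad S_R(\tau)=\int_\tau^\infty(g-\ell_R).\tag{5}$$
From $a+b\le1$ and the Cauchy–Schwarz and AM–GM inequalities,
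$$\frac{\alpha\beta}{1-w}\le\frac{u\bar uab}{ub+\bar ua}\le\min\Big\{u\bar uw,\ \frac18,\ \frac{u\bar ua\bar a}{u\bar a+\bar ua}\Big\}.\tag{6}$$

Call $\psi(u,a)$ a *barrier* if $\psi(u,0)=0$ and $\dot\psi\le g_L-\ell_L$. If $g\ge g_L$ before $\tau$, a barrier gives $S_L(\tau)\ge\psi$. Both $\dot\psi=u\bar u\,\partial_u\psi+\bar a\pi\,\partial_a\psi$ and $g_L-\ell_L$ are affine in $\pi$. It is thus enough to check $\pi=a$ and $\pi=1$.

### 5.2 The case $k=3$

By reflection, assume $s_D\ge\log3$, and take $\tau=s_D$. The difference $g_L-\ell_L$ equals
$$\alpha\Big(\frac{a^2}3+\frac{u\bar a^2}{1-\alpha}\Big)\quad\text{at }\pi=a,\qquad\frac u3\quad\text{at }\pi=1.\tag{7}$$
So $g_L\ge\ell_L$, and by reflection $g_R\ge\ell_R$. Also
$$g_I\ge\tfrac23\bar u(1-\bar\pi^2)\ge\bar u\pi\bar\pi\ge\ell_R,$$
and likewise $g_I^*\ge u\pi\bar\pi\ge\ell_L$. Both integrands in (5) are therefore nonnegative, and it suffices to show $S_L\ge C$.

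For $u\ge2/5$ we have $g_I^*\ge\frac u3(2-\pi^2)\ge g_L$. If $\sigma(c)<2/5$, then on $2/5\le u\le3/4$,
$$g-\ell_L\ge u\big(\tfrac23-\pi+\tfrac23\pi^2\big)\ge\tfrac7{24}u.$$
Thus $S_L\ge\frac7{24}\log\frac{12}5>\frac18\ge C$.

Otherwise $g\ge g_L$ before $\tau$. We claim that
$$\psi=\min\big\{\tfrac{16}{27}u^3,\tfrac14\big\}\,v(a),\qquad v(a)=a-\tfrac13a^2-\tfrac29a^3,$$
is a barrier. Both expressions in (7) increase with $u$, so it suffices to treat $u\le3/4$. At $\pi=1$, we have $\dot\psi\le\frac{16}{27}u^3(3\bar ua+\bar a)\le u/3$.

At $\pi=a$, use $\bar av'\le1-\frac53a+\frac23a^2$ and $\bar a^2/(1-\alpha)\ge1-(2-u)a+\bar u^2a^2$. These give $g_L-\ell_L-\dot\psi\ge\alpha(c_0-c_1a+c_2a^2)$, where
$$c_0=u-\tfrac{16}{27}u^2(4-3u),\qquad c_1=u(2-u)-\tfrac{16}{27}u^2\big(\tfrac83-u\big),\qquad c_2=\tfrac13+u\bar u^2-\tfrac{32}{81}u^3.$$
Substitute $u=\frac{3\lambda}{4(1+\lambda)}$ with $\lambda>0$. After multiplication by $(1+\lambda)^3$, the three coefficients become
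$$\frac{\lambda(9+2\lambda+2\lambda^2)}{12},\qquad\frac{\lambda(216+223\lambda+43\lambda^2)}{144},\qquad\frac13+\frac74\lambda+\frac{11}8\lambda^2+\frac{41}{192}\lambda^3.$$
Hence $c_2>0$, and
$$\frac{(1+\lambda)^6}\lambda(4c_0c_2-c_1^2)\ \ge\ 1+3\lambda+\lambda^2(0.86-0.58\lambda+0.13\lambda^2)\ >\ 0.$$
This proves the claim, so $S_L\ge v(a)/4$.

Finally, $u(\tau)\ge3/4$. If $a\le9/10$, the last bound in (6) is nonincreasing in $u\ge3/4$, so $C\le\frac{3a\bar a}{4(3-2a)}\le v(a)/4$. If $a>9/10$, then $C\le\bar a<1/10<v(a)/4$. This proves (5).

### 5.3 The case $k=2$

By reflection, assume $s_D\le c$. Recall that $s_D\le\log3$. Here $g_L-\ell_L$ equals
$$\alpha\Big(1-\frac a2-\frac{\bar u\bar a}{1-\alpha}\Big)\quad\text{at }\pi=a,\qquad\frac u2\quad\text{at }\pi=1.$$

**Step 1: (5) holds if $g\ge g_L$ before $\tau$ and $g=g_R$ after $\tau$.**

We first show that $\psi_L=\frac3{19}ua(2u+a)$ is a barrier. At $\pi=1$, we have $\dot\psi_L\le\frac3{19}u(2+a-a^2)\le u/2$. At $\pi=a$, with $\varrho=\sqrt\alpha$,
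$$\begin{aligned}\frac{19}\alpha(g_L-\ell_L-\dot\psi_L)&=u+\frac a2+12u^2+6a^2-10\alpha-\frac{19\alpha\bar u\bar a}{1-\alpha}\\&\ge1.4\varrho+6.9\varrho^2-19\varrho^2\,\frac{1-\varrho}{1+\varrho}.\end{aligned}$$
The last expression equals $\varrho(1.4-10.7\varrho+25.9\varrho^2)/(1+\varrho)$, which is nonnegative.

By reflection, $S_R\ge\psi_R:=\frac3{19}\bar ub(2\bar u+b)$. Cauchy–Schwarz gives
$$\psi_L+\psi_R=\frac3{19}\Big(\frac{2\alpha^2}a+\frac{2\beta^2}b+\frac{\alpha^2}u+\frac{\beta^2}{\bar u}\Big)\ge\frac9{19}w^2.$$
If $w\ge1/2$, then $C\le\log\frac98\le4w^2\log\frac98$ by (6). If $w\le1/2$, then $\alpha\beta\le w^2/4$ and convexity give $C\le-\log(1-\frac49w^2)\le4w^2\log\frac98$. Since $4\log\frac98<\frac9{19}$, (5) follows.

**Step 2: the worst value of $c$.**

We have $g_I-g_R=\frac{\bar u}2(\bar b\pi-u\bar a\bar\pi)$. This has the sign of the nondecreasing function $Z_1(1+e^t)\pi-Z_0\bar\pi$. Hence $\int g$ is minimized over $c\ge s_D$ either at $c=s_D$, where Step 1 applies, or at the point where this sign changes.

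Assume the latter. For $t<c$ we then have $\pi^2\le\bar b\pi\le u\bar a\bar\pi$. In particular $2\pi\le\bar a+\bar\pi$, and so
$$\pi\le\frac{2-a}3,\qquad a\le\frac12,\qquad\text{and}\qquad\pi\le\frac47\ \text{ if }u\le\frac34.\tag{8}$$
Also $1=\pi+\bar\pi\le(1+\sqrt u)\sqrt{\bar a\bar\pi}$. For $u\le6/11$, this gives $\bar a\bar\pi\ge11/36$, and therefore
$$2(g_I-g_L)=\bar u^2-u^2(1-\bar a\bar\pi)\ge0.$$
So Step 1 applies with $\tau=c$ if $\sigma(c)\le6/11$.

From now on, $\sigma(c)>6/11$ and $\tau=c$. Define
$$E=S_L-\tfrac12u\bar ua,\qquad N=C-\psi_R-\tfrac12u\bar ua,\qquad\delta=\tfrac78u-\tfrac9{20},\qquad\eta=\delta+\tfrac u2.$$
Since $S_R(c)\ge\psi_R$, it remains to prove $E(c)\ge N(c)$.

**Step 3: an upper bound on $N$.**

Let $u\ge6/11$ and $a\le m:=\min(\bar b,\frac12)$. We claim that
$$N\le\bar u\delta\,\frac{(5a-2m)_+}3\le\bar u\delta a.\tag{9}$$
The function $C=\log\frac{(1-\alpha)(1-\beta)}{1-\alpha-\beta}$ is separately convex in $a$ and in $b$. It is therefore enough to show $N\le0$ for $a\le1/5$, and $N\le\bar u\delta m$ at $a=m$.

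For $a\le1/5$, use $C\le\alpha\beta/(1-w)$ and $1-w=\bar a-\bar u(b-a)\ge u\bar a$. Then
$$\frac{N+\psi_R}{\bar u}\le a\Big(\frac b{\bar a}-\frac12\Big)_++\frac{\bar uab}{2\bar a}\le\Big(\frac b4-\frac1{10}\Big)_++\frac{\bar ub}8\le\frac{\psi_R}{\bar u},$$
because $\frac3{19}b^2-\frac b4+\frac1{10}>0$.

At $a=m$ we must show $(C-\psi_R)/\bar u\le\eta a$. Suppose first that $b\ge1/2$, so that $a=\bar b$ and $w\le1/2$. We use (6), the bound $\log(1+\xi)\le\xi-\frac49\xi^2$ for $0\le\xi\le\frac18$, and $w^2\ge w-\frac14$, $b^2\ge b-\frac14$. They give
$$\frac{C-\psi_R}{\bar u}\le uw-\frac49u^2\bar u\Big(w-\frac14\Big)-\frac3{19}\Big((2\bar u+1)b-\frac14\Big).$$
The right side is affine in $a\in[0,\frac12]$, so we check the two endpoints.

- At $a=\frac12$, we need $u-\frac29u^2\bar u-\frac3{19}(2\bar u+\frac12)\le\eta$. The left side is convex on $[\frac6{11},1]$. Its endpoint values are below $0.293$ and $0.922$, while those of $\eta$ are $0.3$ and $0.925$.
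- At $a=0$, we need $u\bar u-\frac49(u\bar u)^2+\frac19u^2\bar u-\frac6{19}\bar u\le\frac9{76}$. By $(u\bar u)^2\ge\frac49u\bar u-\frac4{81}$ and $u^2\bar u\le\frac4{27}$, the left side is at most $\frac{65}{81}u\bar u-\frac6{19}\bar u+\frac{28}{729}<0.113$.

Suppose next that $b\le1/2$, so that $a=1/2$. Convexity in $b$ gives $C\le2b\,C|_{b=1/2}$. The previous case then yields
$$\frac{C-\psi_R}{\bar u}\le b\eta+\frac3{19}b\Big(\frac12-b\Big)\le\frac\eta2.$$
This proves (9).

**Step 4: $E\ge\bar u\delta a$ at time $t_1=\min(c,\log3)$.**

Let $h(u)=\frac{2u^2}{3(2-u)}$. We show that $h(u)a$ is a barrier on $u\le3/4$, $a\le1/2$. At $\pi=1$, this follows from $\max(h,\dot h)\le u/2$. At $\pi=a$, the identity $u^2-\dot h-h=\frac{u^4}{3(2-u)^2}$ gives
$$\frac1\alpha\Big(g_L-\ell_L-\frac d{dt}(ha)\Big)\ge\frac{u^3}{3(2-u)^2}+a\Big(\frac{2u}{3(2-u)}+\bar u^2-\frac12\Big).$$
The right side is affine in $a$ and nonnegative at $a=0$. At $a=1/2$, bound the two convex fractions by their tangents at $u=1/2$. Twice the right side is then at least
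$$\tfrac1{108}-\tfrac{11}{81}\big(u-\tfrac12\big)+\big(u-\tfrac12\big)^2>0.$$

At $u=6/11$, both $h$ and $\bar u\eta$ equal $3/22$, and $h$ has the larger slope. As $h$ is convex and $\bar u\eta$ is concave, $h\ge\bar u\eta$ for $u\ge6/11$. Put $t_0=\max(s_D,\log\frac65)$, so that $t_0\le t_1$. We have $g\ge g_L$ before $t_0$, and hence $E\ge\bar u\delta a$ at $t_0$.

On $(t_0,c)$ we have $g=g_I$, and differentiation gives
$$\dot E=\bar u^2\Big(\frac12-\alpha+\frac{a\alpha}{1-\alpha}\Big)+\frac{\bar u\alpha}{1-\alpha}(\pi-a).\tag{10}$$
Consequently,
$$\frac1{\bar u}\frac d{dt}(E-\bar u\delta a)\ge\bar u\Big(\frac12-\frac{15}8ua+ua^2\Big)+ua(\pi-a)+\delta(ua-\bar a\pi).$$
For fixed $u$ and $\pi$, the right side is concave in $a\in[0,\pi]$. We check its endpoints for $\frac6{11}\le u\le\frac34$.

- At $a=0$, it is $\bar u/2-\delta\pi\ge\frac18-\frac{33}{160}\cdot\frac47>0$, by (8).
- At $a=\pi$, it is $\bar u\big[\frac12-(\frac{15}8u+\delta)a+(u+\delta/\bar u)a^2\big]$. The bracket is nonnegative because
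$$\big(\tfrac{15}8u+\delta\big)^2\le\tfrac{117}{16}u-\tfrac{45}{16}\le2(u+\delta/\bar u).$$
The first inequality holds at $u=\frac6{11}$ and $u=\frac34$, hence between them. The second follows from $\delta=\frac{17}{40}-\frac78\bar u$ and $1/\bar u\ge\frac{25}4u-\frac54$.

This completes Step 4. If $c\le\log3$, then (9) gives $E(c)\ge N(c)$.

**Step 5: the case $c>\log3$.**

Put $r=3e^{-c}\in(0,1)$ and $\epsilon=33/640$. Step 4 gives $E(\log3)\ge\epsilon a_1$, where $a_1=a(\log3)$. By (10) and $a\ge\alpha$,
$$\dot E\ge\bar u^2\big(\tfrac12-(3-2\sqrt2)\big)\ge0.328\,\bar u^2.$$
Furthermore,
$$\int_{\log3}^c\bar u^2\,dt=\log\frac4{3+r}-\frac{3\bar r}{4(3+r)},\qquad\log\frac4{3+r}\ge\frac{2\bar r}{7+r}.$$
Therefore
$$E(c)\ge\epsilon a_1+E_0,\qquad E_0=\frac{0.082\,\bar r(3+5r)}{(7+r)(3+r)}.$$

Now evaluate $u,a,b,m,\delta$ at $c$, and let $\pi=\pi(c-)$. As $Z$ is convex in $e^t$, we have $Z(\log3)\ge Z(c)(1-\bar r\pi)$. Also $\pi\le(4m-a)/3$, by (8) if $m=\frac12$, and by $\pi\le\bar b$ otherwise. Hence
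$$a_1\ge\Lambda(a)_+,\qquad\Lambda(a)=1-\frac{3\bar a}{3-\bar r(4m-a)}.$$
By (9), it suffices to prove
$$\bar u\delta\,\frac{(5a-2m)_+}3\le\epsilon\Lambda(a)_++E_0\quad\text{for }0\le a\le m,\qquad\text{where }\ \bar u\delta=\frac{r(51-18r)}{40(3+r)^2}.$$
The left side is convex and nondecreasing in $a$. The function $\Lambda$ is concave and increasing, and it vanishes at $a^*=4m\bar r/(4-r)\le m$. So only $a=a^*$ and $a=m$ need checking.

*At $a=a^*$.* The left side is at most $\bar u\delta\,(2-3r)_+/(4-r)$, so we may assume $r\le2/3$. Then $0.082/(7+r)\ge1/96$ and $(3+r)(4-r)\ge12$. The inequality follows from
$$5\bar r(3+5r)-r(51-18r)(2-3r)=(11-62r+92r^2)+2(3r-1)^2(2-3r)>0.$$

*At $a=m$.* Here $\Lambda(m)=mr/(1-m\bar r)\ge mr(1+m\bar r)$. Write $\bar u\delta-\epsilon r=r\bar r\mu$, where
$$\mu=\frac{519+33r}{640(3+r)^2}.$$
This function is decreasing and convex, which gives $\epsilon\le\mu\le0.0902-0.036r$. Since $m\le1/2$,
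$$\begin{aligned}\bar u\delta m-\epsilon\Lambda(m)&\le r\bar r(m\mu-\epsilon m^2)\le r\bar r\Big(\frac\mu2-\frac\epsilon4\Big)\\&\le r\bar r(0.033-0.018r)\le0.01\,\bar r(1+r)\le E_0.\end{aligned}$$

This proves Lemma 6, and with it Proposition 3 and Theorem 1. ∎

## 6 Conclusion

We have determined the exact worst-case ratio between the errors of the logistic and L-Field bounds for log-supermodular models: it is $1/2$. The same inequality turns these two upper bounds into a two-sided estimate of the log-partition function, at no extra cost. It remains open whether a similar comparison holds for variables with more than two ordered labels, and whether Lemma 6 has a proof without case analysis.
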